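\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Rl}{\operatorname{Re}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\textbf{A sharp overshoot threshold for uniformly exponentially stable
approximations of systems with unbounded feedbacks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit midpoint scheme with numerical viscosity $(\Delta t)^2A^2$ preserves
exponential decay, uniformly in the time step, for dissipative unbounded feedbacks
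with a bounded transfer function. We determine how far dissipativity can be
relaxed. Suppose that the transfer function is bounded and has a norm limit at
$+\infty$, that the closed loop is well posed, and that its energy satisfies
$E(t)\le\mu E(0)e^{-\nu t}$. If $\mu<4$, the scheme is uniformly exponentially
stable for small time steps. The constant $4$ cannot be increased: beyond it, the
viscosity makes the scheme grow like $\exp(ct(\Delta t)^{-2/3})$ for a string that
comes to rest in finite time. For a viscosity of any order $\gamma>0$, with any
fixed coefficient, the sharp constant is $(1+2/\gamma)^2$. These results follow
from a spectral criterion involving only the gain and the limit of the transfer
function. If that limit is not assumed to exist, no $\mu>1$ is sufficient, as we
show by an example with infinitely many inputs and non-compact resolvent.
\end{abstract}

\section{Introduction}

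Let $A:\cD(A)\to X$ be a skew-adjoint operator on a Hilbert space $X$, let $Y$ be
another Hilbert space, and let $B\in\fL(Y,\cD(A)')$. All spaces are complex (real
ones are complexified), and the resolvent of $A$ need not be compact. Given a gain
$K\in\fL(Y)$, we study the system
\begin{equation}\label{sys}
\dot z=\cA z:=Az-BKB^*z,\quad t\ge0,\qquad z(0)=z_0\in X,
\end{equation}
with energy $E(t)=\frac12\|z(t)\|^2$. The choice $K=I$ gives the usual damped
system. Since no sign is imposed on $K$, (\ref{sys}) also covers indefinite
damping, anti-damped boundaries, and sensors placed away from the actuators.

For $\Rl\lambda\ne0$ put $G(\lambda)=(\lambda-A)^{-1}B\in\fL(Y,X)$. To give a
meaning to (\ref{sys}), we suppose that $B^*$ has been extended linearly to
$Z=\cD(A)+G(1)Y$ in such a way that
\[
H(\lambda):=B^*G(\lambda)\in\fL(Y),\qquad H(-\bar\lambda)=-H(\lambda)^* .
\]
Then $\cD(\cA)=\{z\in Z:\ Az-BKB^*z\in X\}$. We use three hypotheses.

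\begin{itemize}
\item[(H)] $H$ is bounded on a line $\Rl\lambda=\beta>0$.
\item[(S)] $(I+KH(\lambda))^{-1}$ exists and is bounded on some right half-plane,
and $\cA$ generates an exponentially stable semigroup.
\item[(R)] $H(s)$ has a limit $D$ in the norm of $\fL(Y)$ as $s\to+\infty$,
$s\in\R$.
\end{itemize}
Hypothesis (H) comes from \cite{AT}. Hypothesis (S) says that the closed loop is
well posed and stable; its first part is automatic when $K=I$. Hypothesis (R) is
the norm version of regularity in the sense of \cite{W}, and $D$ is the
feedthrough operator.

Write $h=\Delta t$ and fix $\gamma,\theta>0$. The viscous midpoint scheme is
\begin{equation}\label{scheme}
\left\{\begin{aligned}
\frac{\tilde z^{k+1}-z^k}{h}&=\cA\Big(\frac{z^k+\tilde z^{k+1}}2\Big),\\
\frac{z^{k+1}-\tilde z^{k+1}}{h}&=-Vz^{k+1},\qquad V=\theta|hA|^\gamma .
\end{aligned}\right.
\end{equation}
Thus $z^{k+1}=T_hz^k$, where
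$T_h=(I+hV)^{-1}(I+\frac h2\cA)(I-\frac h2\cA)^{-1}$. We call the scheme
\emph{uniformly exponentially stable} if there are $h_0,\mu_0,\nu_0>0$ such that
\[
\|T_h^k\|^2\le\mu_0\exp(-\nu_0kh),\qquad k\in\mathbb N,\quad 0<h\le h_0 .
\]
The standard viscosity $h^2A^2$ corresponds to $\gamma=2$, $\theta=1$. For this
viscosity and $K=I$, the scheme inherits exponential stability uniformly. This is
the theorem of Ervedoza and Zuazua \cite{EZ} when $B$ is bounded, and of Balegh
and Hajjej \cite{BH} under (H).

When $K=I$ the semigroup is contractive. We measure the distance from that case by
the \emph{overshoot}
\[
M_0=\limsup_{t\to0^+}\|e^{t\cA}\|\ge1 .
\]
If $E(t)\le\mu E(0)e^{-\nu t}$ for all solutions, then $M_0^2\le\mu$. Our main
result says how much overshoot the scheme tolerates.

\begin{teo}\label{main}
Let $\gamma,\theta>0$.
\begin{itemize}
\item[(i)] If (H), (S) and (R) hold and $M_0<1+2/\gamma$, then (\ref{scheme}) is
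uniformly exponentially stable.
\item[(ii)] For every $M>1+2/\gamma$ there is a one-dimensional wave equation with
boundary feedback which satisfies (H), (S), (R) and
\[
\|e^{t\cA}\|\le M\quad(t\ge0),\qquad e^{t\cA}=0\quad(t\ge2),
\]
and for which $T_h$ has an eigenvalue of modulus at least
$\exp(ch^{1/(\gamma+1)})$, for some $c>0$ and all small $h$.
\item[(iii)] Hypothesis (R) cannot be omitted. For every $M>1$ there is a system
satisfying (H), (S) and $\|e^{t\cA}\|\le Me^{-t}$ for which $T_h$ has an
eigenvalue of modulus greater than $1$ along a sequence $h\to0$. In this example
$\dim Y=\infty$ and the resolvent of $A$ is not compact.
\end{itemize}
\end{teo}

The threshold does not depend on $\theta$. For the scheme of \cite{EZ,BH} it is
$2$ for the norm, or $4$ for the energy. In (ii) the instability is caused by the
viscosity: for the same equation, the powers of the plain midpoint operator are
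bounded by $M$.

Parts (i) and (ii) come from a more precise criterion. Under (S) and (R) the
operator $I+KD$ is invertible, and we set
\[
\tau=(I+KD)^{-1}(I-KD^*).
\]
For a string with boundary feedback, $\tau$ is the matrix of reflection
coefficients. For $\Rl w\ge0$ define
\[
\sigma(w)=\frac2\pi\int_0^\infty\frac{(w+\xi^\gamma)\,d\xi}{1+\xi^2(w+\xi^\gamma)^2},
\qquad \kappa(w)=\frac{\sigma(w)+1}{\sigma(w)-1}.
\]
By Lemma \ref{lsigma} below, $\kappa$ is well defined. The open set
$\Omega=\kappa(\{\Rl w>0\})$ and the curve $\Gamma=\kappa(i\R)$ depend on $\gamma$
only.

\begin{teo}\label{crit}
Let $\gamma,\theta>0$ and assume (H), (S) and (R).
\begin{itemize}
\item[(i)] If the spectrum $\spec(\tau)$ does not meet $\Omega\cup\Gamma$, then
(\ref{scheme}) is uniformly exponentially stable.
\item[(ii)] If $\spec(\tau)$ meets $\Omega$, then
$\max_{kh\le t_0}\|T_h^k\|\to\infty$ as $h\to0$, for every $t_0>0$. If moreover
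$\dim Y<\infty$, then $T_h$ has an eigenvalue of modulus at least
$\exp(ch^{1/(\gamma+1)})$, for some $c>0$ and all small $h$.
\end{itemize}
\end{teo}

We do not decide the borderline cases, in which $M_0=1+2/\gamma$, or $\spec(\tau)$
meets $\Gamma$ but not $\Omega$.

The proofs in \cite{EZ,BH} combine the dissipation law with an observability
inequality. Here there is no dissipation law, so we work with the transfer
function of the scheme. Away from the point $-1$ of the unit circle, it is close
to a value of $H$. In a window of width $h^{1/(\gamma+1)}$ around $-1$ it has a
different limit, determined by $D$ and $\sigma$. The constant $1+2/\gamma$ is the
minimum of $|\kappa|$.

The closest earlier results are those of \cite{EZ,BH}. Bounded nonlinear dampings
are treated in \cite{APT}, vanishing viscosity in continuous time is treated in
\cite{EZ2,Te}, and \cite{Tr} is a survey. These results on uniform decay under
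added viscosity concern dissipative feedbacks. Our analysis is in the spirit of
the normal mode theory of Gustafsson, Kreiss and Sundstr\"om \cite{GKS}. The idea
that the feedthrough decides robustness under a singular perturbation appears in
the work of Logemann, Rebarber and Weiss \cite{LRW} on small delays. The effect of
a small physical diffusion on particular boundary feedbacks is studied in
\cite{BCH}. We know of no earlier criterion or threshold for (\ref{scheme}) with
non-dissipative unbounded feedbacks.

Section 2 contains the facts we need about $H$ and $\sigma$. Section 3 studies the
transfer function of the scheme. Section 4 proves the theorems, except for Theorem
\ref{main}(ii), which is the first application in Section 5. The letters $C,c$
stand for positive constants independent of $h$.

\section{Some Background and Preliminaries}

The resolvent identity gives
\begin{equation}\label{gram}
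H(\lambda)+H(\lambda')^*=(\lambda+\bar\lambda')\,G(\lambda')^*G(\lambda).
\end{equation}
If $z\in X$ and $Az+Bu\in X$, then $z-G(1)u\in\cD(A)$. Using this decomposition
and (\ref{gram}), we obtain
\begin{equation}\label{power}
\Rl\langle Az+Bu,z\rangle=\Rl\langle u,B^*z\rangle .
\end{equation}

Assume (H), and let $E_j$ be the spectral projection of $-iA$ on $[j,j+1)$. By
(\ref{gram}), $G$ is bounded on the line $\Rl\lambda=\beta$. Hence the operators
$E_jB=E_j(\beta+ij-A)G(\beta+ij)$ are uniformly bounded. If $f$ is a Borel
function and $(1+\eta^2)f(\eta)$ is bounded, then $f(-iA)B$ maps into $\cD(A)$.
Summing over $j$, we find
\begin{equation}\label{amal}
\|B^*f(-iA)B\|\le C\sum_{j\in\mathbb Z}\ \sup_{[j,j+1)}|f| .
\end{equation}
In particular,
\begin{equation}\label{Gb}
\|G(\lambda)\|^2+\|B^*(\lambda-A)^{-1}\|^2+\|H'(\lambda)\|\le\frac{C}{\Rl\lambda},
\qquad\Rl\lambda\ge\min(1,\beta).
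\end{equation}
So $H$ is bounded on the line $\Rl\lambda=1$ and grows at most logarithmically to
its right. By the Phragm\'en--Lindel\"of principle, $H$ is bounded on
$\Rl\lambda\ge1$.

For $s>0$ and $g$ continuous on the circle $\hat\R=\R\cup\{\infty\}$, set
\[
\Phi_s(g)=s\,G(s)^*g(-iA/s)G(s).
\]
By (\ref{gram}), $\|\Phi_s(g)\|\le\|H(s)\|\,\|g\|_\infty$. Under (R) we write
$D_1=(D+D^*)/2\ge0$.

\begin{lem}\label{lavg}
Assume (R). For every $g\in C(\hat\R)$ we have, in norm,
\[
\lim_{s\to+\infty}\Phi_s(g)=\Big(\frac1\pi\int_\R\frac{g(\xi)\,d\xi}{1+\xi^2}\Big)D_1 .
\]
\end{lem}

\begin{proof}
For $g=1$ this follows from (\ref{gram}). For $x>1$ let
$g_x=(1+\xi^2)\big(\frac1{x-i\xi}-\frac1{1-i\xi}\big)$. Then
$\Phi_s(g_x)=H(sx)-H(s)\to0$, and the corresponding integral is zero. Taking
adjoints gives the claim for $\bar g_x$. These functions span the same space as
$1$ and $(x\pm i\xi)^{-1}$, $x>1$. By partial fractions, the closure of this space
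is an algebra. It equals $C(\hat\R)$ by the Stone--Weierstrass theorem. Since
$\Phi_s$ is uniformly bounded for large $s$, the lemma follows.
\end{proof}

\begin{lem}\label{lsigma}
The function $\kappa$ is continuous for $\Rl w\ge0$, and holomorphic and
non-constant for $\Rl w>0$. It satisfies $|\kappa|\ge1+2/\gamma$. Moreover,
\[
\Omega\cap\R=(-\infty,-1-2/\gamma),\qquad\Gamma\cap\R=\{-1-2/\gamma\}.
\]
\end{lem}

\begin{proof}
The path $P(\xi)=w\xi+\xi^{\gamma+1}$, $\xi>0$, runs from $0$ to $\infty$ in the
open right half-plane. Hence $1+P^2\neq0$, and $\sigma$ is continuous on
$\Rl w\ge0$ and holomorphic inside. Also $\int dP/(1+P^2)=\pi/2$. Since
$P'=(w+\xi^\gamma)+\gamma\xi^\gamma$, the substitution $t=\xi^{\gamma+1}$ gives
\begin{equation}\label{oms}
1-\sigma=\frac\gamma{\gamma+1}\,\frac2\pi\int_0^\infty\frac{dt}{1+P^2}.
\end{equation}
As $\Rl P\ge t$, we also have
\[
(\gamma+1)\Rl\sigma=\frac2\pi\int_0^\infty\frac{(1+|P|^2)\Rl P}{|1+P^2|^2}\frac{dt}t
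\ge\frac2\pi\int_0^\infty\frac{1+|P|^2}{|1+P^2|^2}\,dt
\]
and $\frac2\pi\int_0^\infty(1+|P|^2)^{-1}dt\le1$. The Cauchy--Schwarz inequality
applied to (\ref{oms}) yields
\[
|1-\sigma|^2\le\frac{\gamma^2}{\gamma+1}\Rl\sigma
=\frac{\gamma^2}{4(\gamma+1)}\big(|1+\sigma|^2-|1-\sigma|^2\big).
\]
This means $(\gamma+2)|1-\sigma|\le\gamma|1+\sigma|$.

If $w\notin\R$, then $\Img P^2$ has the strict sign of $\Img w$, so
$\sigma(w)\notin\R$ by (\ref{oms}). As $w$ runs through $[0,\infty)$, (\ref{oms})
shows that $\sigma$ increases strictly from $1/(\gamma+1)$ and tends to $1$. Thus
$\sigma$ never equals $1$, and all the assertions follow.
\end{proof}

\begin{rem}
For $\gamma=2$, write $w=p^2-1/p$ with $\Rl p>0$. The residue theorem gives
$\kappa(w)=-2p^3$. Therefore
$\Omega=\{-re^{3i\varphi}:\ |\varphi|<\pi/4,\ r>2\cos\varphi/\cos2\varphi\}$.
\end{rem}

\section{Transfer functions of time-discrete systems}

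We assume (H) in this section. We first compute the transfer function of the
scheme, and then describe it as $h\to0$.

\subsection{Some identities}

Fix $\omega\ge0$ and consider the scheme with input $u^k$ and output $y^k$:
\begin{equation}\label{open}
\left\{\begin{aligned}
&\frac{\tilde z^{k+1}-z^k}h=(A-\omega)m^k+Bu^k,\qquad m^k=\frac{z^k+\tilde z^{k+1}}2,\\
&z^{k+1}=(I+hV)^{-1}\tilde z^{k+1},\qquad y^k=B^*m^k .
\end{aligned}\right.
\end{equation}
By (\ref{power}), its solutions satisfy
\begin{equation}\label{energy}
\|z^{k+1}\|^2+2h\|V^{1/2}z^{k+1}\|^2+2h\omega\|m^k\|^2
\le\|z^k\|^2+2h\Rl\langle u^k,y^k\rangle .
\end{equation}
Introduce the scales
\[
\delta=(2^{\gamma-1}\theta h)^{1/(\gamma+1)},\qquad
s=\frac2{h\delta}=\frac{2^\gamma\theta}{\delta^{\gamma+2}} .
\]
A function of the real variable $\xi$ will also denote the same function of the
operator $-iA/s$. With this convention $hV=2\delta|\xi|^\gamma$, and
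\[
d:=(I+hV)^{-1}=\frac{1-\delta v}{1+\delta v},\qquad
v=\frac{|\xi|^\gamma}{1+\delta|\xi|^\gamma}.
\]
We parametrize the exterior of the unit disc, including $\infty$, by
\[
\zeta=\zeta(w)=-\frac{1+\delta w}{1-\delta w},\qquad\Rl w>0,
\]
and we put
\begin{equation}\label{ndef}
n=\delta\,\frac{\zeta-d}{\zeta+d}=\frac{1+\delta^2wv}{w+v},\qquad N=n+\frac\omega s .
\end{equation}
For fixed $h$ and $w$, the function $n$ is bounded and $\inf_\xi\Rl n>0$, because
$0<d\le1<|\zeta|$.

Consider a solution of (\ref{open}) with $z^0=0$ and with an input of at most
geometric growth. For large $|\zeta|$ let $\hat u=\sum_ku^k\zeta^{-k}$, and
similarly for the other sequences. Then $\zeta\hat z=d(2\hat m-\hat z)$, so that
$\frac2h(\hat m-\hat z)=sn\hat m$. It follows that
\begin{equation}\label{Hh}
\hat y=H_h(w)\hat u,\qquad H_h(w):=s^{-1}B^*(N-i\xi)^{-1}B .
\end{equation}
The function $H_h$ is holomorphic for $\Rl w>0$, with values in $\fL(Y)$. Indeed,
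\begin{equation}\label{HhPhi}
H_h(w)=H(s)+\Phi_s\Big(\frac{(1-N)(1+i\xi)}{N-i\xi}\Big).
\end{equation}

Next define $J_wu=(1-n/\delta)\,s^{-1}(N-i\xi)^{-1}Bu\in X$.

\begin{lem}\label{lmode}
Suppose that $\cA_\omega=A-\omega-BKB^*$ generates a bounded semigroup, and let
$T_h$ be the one-step operator of (\ref{scheme}) for this generator. Let $w,w'$
have positive real parts and differ from $1/\delta$. If
$(I+KH_h(w))u=(I+KH_h(w'))u'$, then
\[
T_h(J_wu-J_{w'}u')=\zeta(w)J_wu-\zeta(w')J_{w'}u' .
\]
If $I+KH_h(w)$ is not injective, then $\zeta(w)$ is an eigenvalue of $T_h$.
\end{lem}

\begin{proof}
Let $m=s^{-1}(N-i\xi)^{-1}Bu$, so that $(A-\omega)m+Bu=snm$. Define $m'$ and $n'$
in the same way from $w',u'$. The assumption reads $u-u'=-KB^*(m-m')$. Hence
$m-m'\in\cD(\cA_\omega)$ and
\[
\big(I\pm\tfrac h2\cA_\omega\big)(m-m')=(1\pm n/\delta)m-(1\pm n'/\delta)m' .
\]
The first claim follows because $d(1+n/\delta)=\zeta(1-n/\delta)$. For the second,
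take $u'=0$ and a nonzero $u$ in the kernel. Then $m\ne0$, since $u=-KB^*m$. The
function $1-n/\delta=2d/(\zeta+d)$ has no zero, so $J_wu\neq0$.
\end{proof}

\subsection{Uniform asymptotics}

The first lemma treats the window around $\zeta=-1$. Let
\[
F_w(\xi)=\frac{w+|\xi|^\gamma}{1-i\xi(w+|\xi|^\gamma)},\qquad\Rl w\ge0 .
\]
The denominator equals $1$ at $\xi=0$ and has nonzero imaginary part elsewhere.

\begin{lem}\label{lin}
Let $h\to0$ and $w\to w_0\in\C$, with $\Rl w>0$. The argument of $\Phi_s$ in
(\ref{HhPhi}) converges uniformly on $\hat\R$ to
$(1+\xi^2)\big(F_{w_0}-\frac1{1-i\xi}\big)$. If (R) holds, then
\[
H_h(w)\to D+(\sigma(w_0)-1)D_1,\qquad s\delta^2J_w^*J_w\to c(w_0)D_1,
\]
where $0<c(w_0)<\infty$.
\end{lem}

\begin{proof}
On $|\xi|\le1$ we have, uniformly,
\[
w+v\to w_0+|\xi|^\gamma,\qquad (w+v)n\to1,\qquad (w+v)N\to1 .
\]
On $|\xi|\ge1$ we use $1/v=|\xi|^{-\gamma}+\delta$. There $n$ and $N$ converge
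uniformly to $(w_0+|\xi|^\gamma)^{-1}$, and
$|(w_0+|\xi|^\gamma)^{-1}-i\xi|\ge c|\xi|$. This proves the first claim. It also
shows that the argument of $\Phi_s$ in
\[
s\delta^2J_w^*J_w=\Phi_s\Big(\frac{(1+\xi^2)|\delta-n|^2}{|N-i\xi|^2}\Big)
\]
converges uniformly to $(1+\xi^2)|1-i\xi(w_0+|\xi|^\gamma)|^{-2}$. We now apply
Lemma \ref{lavg}. Pairing $\xi$ with $-\xi$ gives
$\frac1\pi\int_\R\big(F_{w_0}-\frac1{1-i\xi}\big)d\xi=\sigma(w_0)-1$, and both
limits follow.
\end{proof}

If in addition $I+KD$ is invertible, the definitions of $\tau$ and $\kappa$ give
\begin{equation}\label{Q}
I+KH_h(w)\to Q(w_0),\qquad
Q:=I+KD+(\sigma-1)KD_1=\frac{\sigma-1}2(I+KD)(\kappa-\tau).
\end{equation}

The second lemma treats the remaining values of $\zeta$. It does not use (R).

\begin{lem}\label{lout}
Let $\omega=1$, $\alpha=\frac12\min(\gamma,1)$, $\Rl w>0$ and
$a=\max(\delta,1/|w|)$. If $a$ is small enough, there is $\lambda$ with
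$\Rl\lambda\ge1$ such that $\|H_h(w)-H(\lambda)\|\le Ca^\alpha$. The constant $C$
is independent of $h$ and $w$.
\end{lem}

\begin{proof}
Put
\[
\ell=1/w,\quad b=\delta^2+|\ell|^2\le2a^2,\quad
\ell_1=\ell+s^{-1}+b|\ell|^\gamma,\quad p=\Rl\ell_1,\quad\lambda=s\ell_1 .
\]
Then $\Rl\lambda\ge1$, $p\ge\Rl\ell$ and $p\ge ca^{\gamma+2}$. By (\ref{ndef}),
\[
n=\frac{\ell+\delta^2v}{1+\ell v},\qquad
e:=N-\ell_1=\frac{(\delta^2-\ell^2)v}{1+\ell v}-b|\ell|^\gamma .
\]
We shall use $|1+\ell v|\ge\max(1,|\ell|v)$ and
$v\le\min(|\xi|^\gamma,1/\delta)$. These give $|N|,|\ell_1|\le3a$ for small $a$.
We have to estimate
\[
f(\xi)=\frac1{N-i\xi}-\frac1{\ell_1-i\xi}=\frac{-e}{(N-i\xi)(\ell_1-i\xi)} .
\]

\textbf{The frequencies $|\xi|\le6a$.} Here
$v/(1+\ell v)=|\xi|^\gamma+O(a^{2\gamma+1})$. Since
$\delta^2-\ell^2=b-2\ell\Rl\ell$, we get
\[
|e|\le2a^2\big||\xi|^\gamma-|\ell|^\gamma\big|+Ca^{2\gamma+3}+Ca^{\gamma+1}\Rl\ell .
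\]
Let $r=|\ell_1-i\xi|$. Then $r\ge p$ and
$r\ge|\ell-i\xi|\ge\big||\xi|-|\ell|\big|$. The function $t^\gamma$ is
$\alpha$-H\"older on $[0,6]$, so
\[
|e|\le Ca^{\gamma+2-\alpha}r^\alpha+Ca^{\gamma+1}p\le Ca^\alpha p^{1-\alpha}r^\alpha .
\]
For the last step we used
$a^{\gamma+2-\alpha}=a^{\alpha(\gamma+1)}(a^{\gamma+2})^{1-\alpha}$. In particular
$|e|\le r/2$ for small $a$, and therefore
$|f|\le Ca^\alpha p^{1-\alpha}r^{\alpha-2}$.

\textbf{The frequencies $|\xi|\ge6a$.} Both factors in the denominator of $f$ have
modulus at least $|\xi|/2$. Moreover,
\[
|e|\le2a\min(a|\xi|^\gamma,1)+2a^{\gamma+2}
\le4a(a|\xi|^\gamma)^{\alpha/\gamma}\le4a|\xi|^\alpha .
\]
Hence $|f|\le Ca|a-i\xi|^{\alpha-2}$.

Write $\psi_\lambda(\eta)=(\Rl\lambda)^{1-\alpha}|\lambda-i\eta|^{\alpha-2}$. The
two cases together give
\[
|s^{-1}f(\eta/s)|\le Ca^\alpha\big(\psi_\lambda(\eta)+\psi_{sa}(\eta)\big),
\qquad\eta\in\R .
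\]
Since $\alpha<1$, the sum $\sum_j\sup_{[j,j+1)}\psi_\lambda$ is bounded uniformly
for $\Rl\lambda\ge1$. Also $sa\ge2/h\ge1$. The lemma now follows from
(\ref{amal}).
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{crit}}

The link between the two theorems is the following lemma.

\begin{lem}\label{lover}
Under (S) and (R), the spectral radius of $\tau$ is at most $M_0$.
\end{lem}

\begin{proof}
In this proof $s\to+\infty$ is a free parameter. By (\ref{gram}), for $x,y>0$ both
$sG(sy)^*G(sx)$ and $sG(-sy)^*G(-sx)$ tend to $2D_1/(x+y)$. If $x\neq y$, then
$sG(sy)^*G(-sx)\to0$.

Take finite real combinations $f(t)=\sum a_je^{-x_jt}$ and
$g(t)=\sum b_le^{-y_lt}$, with $x_j\in\{1,2,\dots\}$ and
$y_l\in\{\frac12,\frac32,\dots\}$. For $u,u'\in Y$ set
\[
z_s=\sqrt s\sum_ja_jG(-sx_j)u,\qquad z'_s=\sqrt s\sum_lb_lG(sy_l)u' .
\]
Then $\|z_s\|^2\to2\|D_1^{1/2}u\|^2\|f\|^2$ and
$\|z_s'\|^2\to2\|D_1^{1/2}u'\|^2\|g\|^2$, where $f$ and $g$ are measured in
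$L^2(0,\infty)$.

For $p,x>0$ and large $s$, let $u_s=(I+KH(sp))^{-1}(I+KH(-sx))u$. Then
$u_s\to\tau u$. The vector $z=G(-sx)u-G(sp)u_s$ satisfies $KB^*z=u_s-u$. Hence
$z\in\cD(\cA)$ and $(sp-\cA)z=s(p+x)G(-sx)u$. Consequently the Laplace transform
of $\varphi_s(t)=\langle e^{t\cA/s}z_s,z'_s\rangle$ at $p$ satisfies
\[
s\langle(sp-\cA)^{-1}z_s,z_s'\rangle\longrightarrow
-2\langle D_1\tau u,u'\rangle\sum_{j,l}\frac{a_jb_l}{(p+x_j)(p+y_l)} .
\]
The functions $\varphi_s$ are uniformly bounded, and the functions $e^{-pt}$ span
a dense subspace of $L^1(0,\infty)$. So $\varphi_s$ converges weak-$*$ in
$L^\infty$ to the continuous function $-2\langle D_1\tau u,u'\rangle\,f*g$. By the
definition of $M_0$,
\[
|\langle D_1\tau u,u'\rangle|\,|f*g(1)|
\le M_0\|D_1^{1/2}u\|\,\|D_1^{1/2}u'\|\,\|f\|\,\|g\| .
\]
By the Weierstrass theorem we may let $f$ and $g$ tend in $L^2$ to the indicator
function of $(0,1)$. Choosing $u'=\tau u$ gives
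$\|D_1^{1/2}\tau u\|\le M_0\|D_1^{1/2}u\|$. Finally,
$\tau-I=-2(I+KD)^{-1}KD_1$, so $\|\tau^{k+1}-\tau^k\|\le CM_0^k$. As $M_0\ge1$,
this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}(i)]
\textbf{Step 1: a shift of the open loop.} On $Y\times X$ define
\[
\mathbf B(u,f)=Bu+f,\qquad\mathbf B^*z=(B^*z,z),\qquad\mathbf K=\diag(K,-I).
\]
Then $\cA=A-1-\mathbf{BKB}^*$. By (\ref{Gb}), the transfer function $\mathbf H$ of
$(A,\mathbf B)$ satisfies (H) and (R), with limit $\diag(D,0)$. The operator
$\tau$ is replaced by $\diag(\tau,I)$. Its spectrum still misses
$\Omega\cup\Gamma$, by Lemma \ref{lsigma}. We claim that
\begin{equation}\label{ret}
\sup_{\Rl\lambda\ge0}\|(I+\mathbf{KH}(\lambda+1))^{-1}\|<\infty .
\end{equation}
Choose $\beta_1\ge1$ so that $(I+KH)^{-1}$ is bounded on
$\{\Rl\lambda\ge\beta_1\}$. For $\Rl\lambda\ge0$ put $\lambda'=\lambda+\beta_1$.
Given $(y,f)\in Y\times X$, let
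\[
z'=G(\lambda')(I+KH(\lambda'))^{-1}y,\qquad
z=z'+(\lambda-\cA)^{-1}(f+\beta_1z'),\qquad u=y-KB^*z .
\]
Then $(\lambda-A)z=Bu+f$, and hence
\[
(I+KH(\lambda'))u=y-KB^*(\lambda'-A)^{-1}(f+\beta_1z).
\]
By (S) and (\ref{Gb}), $\|z\|+\|u\|\le C(\|y\|+\|f\|)$. Also
$(I+\mathbf{KH}(\lambda+1))(u,f+z)=(y,f)$. It remains to check injectivity. If
$\mathbf u$ lies in the kernel and $z=(\lambda+1-A)^{-1}\mathbf{Bu}$, then
$\mathbf u=-\mathbf{KB}^*z$ and $\cA z=\lambda z$. So $z=0$ and $\mathbf u=0$.
This proves (\ref{ret}).

For the rest of this proof we drop the bold type. The scheme (\ref{scheme}) is now
(\ref{open}) with $\omega=1$ and $u^k=-Ky^k$.

\textbf{Step 2: the frequency domain.} There are $h_0,C>0$ such that
\begin{equation}\label{unif}
\|H_h(w)\|+\|(I+KH_h(w))^{-1}\|\le C,\qquad h\le h_0,\quad\Rl w>0 .
\end{equation}
Suppose not. Then the left side tends to infinity, or the inverse fails to exist,
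along a sequence with $h\to0$ and $w\to w_0\in\C\cup\{\infty\}$. If $w_0$ is
finite, this contradicts Lemma \ref{lin} and (\ref{Q}), since $Q(w_0)$ is
invertible. If $w_0=\infty$, it contradicts Lemma \ref{lout}, in view of
(\ref{ret}) and the boundedness of $H$ on $\Rl\lambda\ge1$.

\textbf{Step 3: the time domain.} Let $(z^k,u^k,y^k)$ be the solution with
$u^k=-Ky^k$. Let $(z_1^k,u_1^k,y_1^k)$ be the solution of (\ref{open}) with the
same initial state and with $u_1^k=-y_1^k$. Both exist and grow at most
geometrically, because $I+KH(1+2/h)$ and $I+H(1+2/h)$ are invertible. By
(\ref{energy}), $2h\sum\|u_1^k\|^2\le\|z^0\|^2$. Applying (\ref{Hh}) to the
difference of the two solutions gives, for large $|\zeta|$,
\[
\hat y-\hat y_1=H_h(\hat u-\hat u_1),\qquad
\hat u-\hat u_1=(I+KH_h)^{-1}(K-I)\hat u_1 .
\]
By (\ref{unif}), these formulas continue $\hat u$ and $\hat y$ to functions in the
Hardy space $H^2$ of $\{|\zeta|>1\}$. Parseval's identity gives
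$h\sum(\|u^k\|^2+\|y^k\|^2)\le C\|z^0\|^2$. Summing (\ref{energy}), we obtain
\begin{equation}\label{sum}
\sup_k\|z^k\|^2+h\sum_k\big(\|m^k\|^2+\|V^{1/2}z^{k+1}\|^2\big)\le C\|z^0\|^2 .
\end{equation}
Following \cite{EZ}, we split at the frequency $1/h$. Let $\Pi$ be the spectral
projection on $\{|hA|\le1\}$. The operators $h\Pi A$ and $h\Pi B=h\Pi(1-A)G(1)$
are uniformly bounded. Therefore
\[
\|\Pi z^k\|=\big\|\Pi m^k-\tfrac h2\Pi\big((A-1)m^k+Bu^k\big)\big\|
\le C(\|m^k\|+\|u^k\|).
\]
For $k\ge1$ we also have $\theta\|(I-\Pi)z^k\|^2\le\|V^{1/2}z^k\|^2$. Hence
$h\sum\|z^k\|^2\le C\|z^0\|^2$.

We finish with Datko's classical argument. By (\ref{sum}), $\|z^k\|\le C\|z^j\|$
for $j\le k$. So $kh\|z^k\|^2\le C\|z^0\|^2$, and $\|T_h^k\|\le\frac12$ once $kh$
exceeds a constant independent of $h$. Together with (\ref{sum}), this gives
uniform exponential stability.
\end{proof}

\begin{rem}
Hypothesis (R) entered only through the case of finite $w_0$ in Step 2. When the
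original gain is $K=I$, it is not needed there. By (\ref{Gb}) and (\ref{HhPhi}),
the $Y$-block of the enlarged transfer function is then bounded and the other
three blocks tend to zero. By (\ref{power}), the $Y$-block has nonnegative real
part. So (\ref{unif}) holds, and the proof also yields the statement of \cite{BH}
for small $h$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{crit}(ii)]
We use Section 3 with the original $B,K$ and with $\omega=0$. The set $\Omega$ is
connected and unbounded, and it meets $\spec(\tau)$. So it contains a boundary
point $\kappa(w)$ of $\spec(\tau)$ and a point $\kappa(w')\notin\spec(\tau)$, with
$\Rl w>0$ and $\Rl w'>0$. A boundary point of the spectrum is an approximate
eigenvalue. Hence there are unit vectors $u_h$ with $Q(w)u_h\to0$ as $h\to0$.
Since $I+KD$ is invertible, the first expression for $Q$ in (\ref{Q}) forces
$\liminf\langle D_1u_h,u_h\rangle>0$. Put
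\[
u'_h=(I+KH_h(w'))^{-1}(I+KH_h(w))u_h,\qquad z_h=J_wu_h-J_{w'}u_h' .
\]
By (\ref{Q}), $u_h'\to0$. By Lemma \ref{lin}, $z_h\ne0$ and
$\|J_{w'}u'_h\|=o(\|z_h\|)$. Writing $\zeta=\zeta(w)$, we get from Lemma
\ref{lmode} that
\[
\|(\zeta-T_h)z_h\|=|\zeta(w')-\zeta|\,\|J_{w'}u'_h\|=o(\delta)\|z_h\| .
\]
Suppose that $\max_{kh\le t_0}\|T_h^k\|\le C_0$ along a sequence $h\to0$. Fix
$R>0$ and take $k=\lceil R/\delta\rceil$, so that $kh\to0$. From
$\zeta^k-T_h^k=\sum_{j<k}\zeta^{k-1-j}T_h^j(\zeta-T_h)$ we obtain
\[
|\zeta|^k\le C_0+C_0k|\zeta|^k\,o(\delta).
\]
In the limit, $e^{2R\Rl w}\le C_0$. This is false for large $R$, which proves the
first assertion.

Now let $\dim Y<\infty$. By (\ref{Q}), $\det(I+KH_h)$ converges to $\det Q$
locally uniformly in the right half-plane. The limit vanishes at $w$ and not at
$w'$. By Hurwitz's theorem, $\det(I+KH_h)$ has a zero $w_h$ with $w_h\to w$. By
Lemma \ref{lmode}, $\zeta(w_h)$ is an eigenvalue of $T_h$, and
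$\log|\zeta(w_h)|=(2\Rl w+o(1))\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
By Lemma \ref{lover}, $\spec(\tau)$ lies in the open disc of radius $1+2/\gamma$
about $0$. By Lemma \ref{lsigma}, this disc misses $\Omega\cup\Gamma$. Theorem
\ref{crit}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
For small $\rho>0$ define matrices $L$ and $A_0$ by
\[
L^{-1}=\begin{pmatrix}\rho&1\\-1&-2\rho\end{pmatrix},\qquad
A_0=i\diag(0,\rho^{-1/\gamma}).
\]
The eigenvalues of $L$ have negative real part. As $\rho\to0$, $L$ tends to a
skew-symmetric matrix with simple eigenvalues, so its normalized eigenbasis
becomes orthonormal. We can therefore fix $\rho$ so that
$\|e^{tL}\|\le M_1e^{-ct}$ with $1\le M_1<M$. The matrix $L^{-1}-|A_0|^\gamma$ has
determinant $-2\rho^2$, so it has an eigenvalue $w_0>0$.

Let $0<\varepsilon<1$. For each integer $j\ge1$, define on
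$X_j=\C^2\times L^2(0,1;\C^2)$
\begin{gather*}
A_j(x,f)=\big(j(A_0-\varepsilon)x+\sqrt{2\varepsilon j}\,f(1),\,-f'\big),\qquad
B_ju=(\sqrt j\,u,0),\quad u\in\C^2,\\
\cD(A_j)=\{(x,f):\ f\in H^1,\ f(0)=f(1)-\sqrt{2\varepsilon j}\,x\}.
\end{gather*}
Integration by parts shows that $A_j$ is skew-symmetric. Solving the resolvent
equation for $\Rl\lambda\ne0$ shows that it is skew-adjoint and that
\[
H_j(\lambda)=\big(\lambda/j+\varepsilon\coth(\lambda/2)-A_0\big)^{-1}.
\]
Let $K_0=A_0-L$. Closing the loop replaces $A_0$ by $L$ in the definition of
$A_j$, and
\[
(I+K_0H_j(\lambda))^{-1}=I-K_0\big(\lambda/j+\varepsilon\coth(\lambda/2)-L\big)^{-1}.
\]
On $\Rl\lambda\ge1$ we have $\Rl\coth(\lambda/2)\ge\tanh\frac12$. So both
functions are bounded there, uniformly in $j$.

For $t\le1$, the closed-loop solution with data $(x_0,f_0)$ has first component
\[
x(t)=e^{jt(L-\varepsilon)}x_0
+\sqrt{2\varepsilon j}\int_0^te^{j(t-t')(L-\varepsilon)}f_0(1-t')\,dt' .
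\]
Its second component at the point $r$ is the periodic translate of $f_0$ minus
$\sqrt{2\varepsilon j}\,x(t-r)1_{r<t}$. By the Cauchy--Schwarz and Young
inequalities, the solution operator has norm at most $M_1+C\sqrt\varepsilon$ for
$t\le1$, with $C$ independent of $j$ and $\varepsilon$. For small $\varepsilon$
its norm is thus at most $M^{1+t}$ for all $t\ge0$.

Put $\omega=1+\log M$, $A=\bigoplus A_j$ and $B=\bigoplus B_j$, with $B^*$ acting
componentwise. Let
\[
\cA=\bigoplus_j(A_j-\omega-B_jK_0B_j^*).
\]
Then $\|e^{t\cA}\|\le Me^{-t}$. This system has the form (\ref{sys}), with the
enlarged operator $\mathbf B$ of Step 1 and the gain
$\diag(\bigoplus K_0,\omega I)$. The bounds above and (\ref{Gb}) give (H) and (S).

Choose $h_j$ so that $s=j$, and consider the $j$-th block. Let $j\to\infty$ and
$\varepsilon\to0$ in any manner. Then $H_j(jx)\to(x-A_0)^{-1}$ for each $x>0$. The
density argument of Lemma \ref{lavg} gives
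$\Phi_s(g)\to g(-iA_0)(I+|A_0|^2)^{-1}$ for all $g\in C(\hat\R)$. By (\ref{HhPhi})
and the first part of Lemma \ref{lin}, the discrete transfer function of this
block converges, locally uniformly in $w$, to
\[
F_w(-iA_0)=\big((w+|A_0|^\gamma)^{-1}-A_0\big)^{-1}.
\]
The function $\det(I+K_0F_w(-iA_0))$ vanishes exactly when
$(w+|A_0|^\gamma)^{-1}-L$ is singular. In the right half-plane this happens
precisely at $w=w_0$. By Hurwitz's theorem and Lemma \ref{lmode}, $T_{h_j}$ has an
eigenvalue of modulus greater than $1$ whenever $\varepsilon$ and $1/j$ are both
small enough. Fixing such an $\varepsilon$ completes the proof.
\end{proof}

\section{Applications}

\subsection{The wave equation with an anti-damped end}

Let $q\in\R\setminus\{1\}$ and consider
\begin{equation}\label{string}
\left\{\begin{aligned}
&\phi_{tt}-\phi_{xx}=0,\qquad0<x<1,\ t>0,\\
&\phi_x(0,t)=-q\,\phi_t(0,t),\qquad\phi_x(1,t)=-\phi_t(1,t).
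\end{aligned}\right.
\end{equation}
For $q>0$, the condition at $x=0$ is the anti-damping studied in \cite{SK}. The
condition at $x=1$ is transparent. Take
$z=(a,b)=(\phi_x,\phi_t)\in X=L^2(0,1)^2$ and
\begin{gather*}
A(a,b)=(b',a'),\qquad\cD(A)=H_0^1\times H^1,\qquad Y=\C^2,\\
B(u_0,u_1)=(0,u_0\delta_0+u_1\delta_1),\qquad K=\diag(-q,1),
\end{gather*}
where $\delta_0,\delta_1$ are Dirac masses. The operator $A$ has compact
resolvent. Here $Z=H^1\times H^1$, and we set $B^*(a,b)=(b(0),b(1))$. For
$z\in Z$, we have $Az+Bu\in X$ exactly when $a(0)=-u_0$ and $a(1)=u_1$. So
(\ref{string}) has the form (\ref{sys}), and
\[
H(\lambda)=\frac1{\sinh\lambda}
\begin{pmatrix}\cosh\lambda&1\\1&\cosh\lambda\end{pmatrix}.
\]
This tends to $D=I$ uniformly as $\Rl\lambda\to+\infty$. Hence (H), (R) and the
first part of (S) hold, and
\[
\tau=\diag(R,0),\qquad R=\frac{1+q}{1-q}.
\]
The function $b+a$ travels to the left and vanishes at $x=1$. The function $b-a$
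travels to the right and equals $R(b+a)$ at $x=0$. Therefore
$\|e^{t\cA}\|\le\max(1,|R|)$, and $e^{t\cA}=0$ for $t\ge2$. In particular (S)
holds.

We have $R<-1-2/\gamma$ exactly when $1<q<1+\gamma$, and $R=-1-2/\gamma$ exactly
when $q=1+\gamma$. Theorem \ref{crit} and Lemma \ref{lsigma} give the following.

\begin{teo}
Let $\gamma,\theta>0$ and apply (\ref{scheme}) to (\ref{string}). If $q<1$ or
$q>1+\gamma$, the scheme is uniformly exponentially stable. If $1<q<1+\gamma$,
then for all small $h$ the operator $T_h$ has an eigenvalue of modulus at least
$\exp(ch^{1/(\gamma+1)})$, so that
\[
\|T_h^k\|\ge\exp\big(c\,t\,h^{-\gamma/(\gamma+1)}\big),\qquad t=kh .
\]
\end{teo}

Taking $q=(M+1)/(M-1)$ gives $R=-M$ and proves Theorem \ref{main}(ii). For the
viscosity $h^2A^2$, the unstable range is $1<q<3$.

Note that $\cA$ is dissipative for the equivalent norm whose square is
$\max(1,R^2)\|b+a\|^2+\|b-a\|^2$. The midpoint operator without viscosity is a
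contraction for this norm. Its powers are therefore bounded by $\max(1,|R|)$ in
the energy norm, for every $h$.

\subsection{A string with non-collocated pointwise feedback}

Let $x_1,\dots,x_m$ be distinct points of $(0,1)$, and let $K$ be an $m\times m$
matrix. Consider
\[
\phi_{tt}-\phi_{xx}+\sum_{j,l}K_{jl}\,\phi_t(x_l,t)\,\delta_{x_j}=0,\qquad
\phi(0,t)=\phi_x(1,t)=0,
\]
in the energy space. The matrix $H(\lambda)$ is symmetric, with entries
$\sinh(\lambda x_j)\cosh(\lambda(1-x_l))/\cosh\lambda$ for $x_j\le x_l$. It tends
to $\frac12I$ uniformly as $\Rl\lambda\to+\infty$. If $-2\notin\spec(K)$, then
(H), (R) and the first part of (S) hold, and $\tau=(2+K)^{-1}(2-K)$. Theorem
\ref{crit} gives:

\begin{teo}
Suppose that the eigenvalues of $K$ are real and lie outside $[-2-2\gamma,-2]$. If
the system above is exponentially stable, then (\ref{scheme}) is uniformly
exponentially stable.
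\end{teo}

If no point carries both a sensor and an actuator, then $K^2=0$. In that case the
condition on the eigenvalues holds for every $\gamma$.

\subsection{An Euler--Bernoulli beam, and bounded feedbacks}

With the same points and an arbitrary matrix $K$, consider
\[
\left\{\begin{aligned}
&\phi_{tt}+\phi_{xxxx}+\sum_{j,l}K_{jl}\,\phi_t(x_l,t)\,\delta_{x_j}=0,\\
&\phi(0,t)=\phi_{xx}(0,t)=\phi_x(1,t)=\phi_{xxx}(1,t)=0 .
\end{aligned}\right.
\]
The eigenfunctions $\sqrt2\sin((j+\frac12)\pi x)$ are uniformly bounded. The
frequencies $\eta_j=(j+\frac12)^2\pi^2$ satisfy $|\eta_j-\eta_l|\ge(j-l)^2$.
Hence, for $\Rl\lambda\ge1$,
\[
\|H(\lambda)\|\le C\sum_{j\ge0}\sum_\pm\frac1{|\lambda\pm i\eta_j|}
\le C\sum_{j\ge0}\frac1{\Rl\lambda+j^2}\le\frac{C}{\sqrt{\Rl\lambda}} .
\]
So (H), (R) and the first part of (S) hold, with $D=0$ and $\tau=I$. The same is
true for any bounded perturbation $\cA=A-K$ of a skew-adjoint operator, by taking
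$Y=X$ and $B=I$. Theorem \ref{crit} gives:

\begin{teo}
Consider the beam above with any matrix $K$, or any bounded perturbation of a
skew-adjoint operator. If the system is exponentially stable, then (\ref{scheme})
is uniformly exponentially stable, for all $\gamma,\theta>0$.
\end{teo}

\end{document}
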